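\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\phe}{\texttt{PHE}}

\title{The Regret Exponent of Perturbed-History Exploration\\ in Structured Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perturbed-history exploration (\phe) fits a model to randomly perturbed past rewards and pulls the best arm of the fit. It was proposed in the hope that this works with any reward model. We determine exactly for which i.i.d.\ perturbations it does. With least-squares fitting, \phe\ has $n^{1/2+o(1)}$ regret in every model class, with polynomial dependence on the complexity of the class, if and only if the perturbation has mean zero and \emph{tail exponent two}. More generally, for a mean-zero perturbation with tail exponent $\alpha>1$, the worst-case regret exponent is $\max\{(4-\alpha)/(2+\alpha),\,1-1/\alpha\}$. Student's distribution with two degrees of freedom therefore works in every class, without tuning. Bernoulli and Gaussian perturbations of any scale have linear regret for exponentially many rounds, even in a convex class. The upper bounds rest on a branching argument in which optimistic pulls generate further optimistic pulls.
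\end{abstract}

\section{Introduction}

In a \emph{structured bandit}, an agent repeatedly pulls one of $K$ arms and receives a noisy reward. The vector of mean rewards is unknown but belongs to a \emph{model class} $\cF$, such as a family of constrained linear models or small neural networks. A pull of one arm then carries information about the others. The agent should therefore pay for the complexity of $\cF$, and not for estimating each arm separately.

Optimism \cite{ay11,rvr13} and Thompson sampling \cite{thompson33} exploit structure through confidence sets and posteriors, which must be constructed anew for each class. Kveton et al.\ \cite{phe} proposed \emph{perturbed-history exploration} (\phe) to avoid both. The agent adds i.i.d.\ \emph{pseudo-rewards} to its data, fits its model, and acts greedily. They analyzed unstructured bandits and suggested that the same recipe, with Bernoulli or Gaussian pseudo-rewards, should carry over to general models. It has since been justified for linear models \cite{linphe,leeoh24}, generalized linear models \cite{glm,evill}, and networks wide enough to be linearized \cite{jia22}. The guarantee for general classes in \cite{ishfaq21} assumes that the perturbed fit is optimistic often enough.

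In this work, we ask which pseudo-reward distributions make the recipe valid for \emph{every} class. The answer is that the distribution must have mean zero and an upper tail $u^{-2+o(1)}$, and its lower tail must be no heavier. These are the distributions on the border between finite and infinite variance.

The reason is that a general model can absorb diffuse noise without becoming optimistic. It cannot ignore one very large pseudo-reward. Large pseudo-rewards must be frequent enough to reach an arm that was pulled only once. They must also be rare enough to preserve what was learned from the remaining pulls. The two requirements are compatible only at exponent two.

Our contributions are as follows. First, we prove this characterization over all distributions on the real line. Second, we find the exact regret exponent at every tail exponent. Third, we show that one fixed distribution has regret $K+\tilde O(\mathrm{poly}(d,h)\sqrt n)$ in every class, where $d$ is an eluder dimension and $h$ is a metric entropy. No convexity, smoothness, or anti-concentration is assumed. Finally, we show that no inflation of Bernoulli or Gaussian pseudo-rewards achieves this.

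\section{Setting}
\label{sec:setting}

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The symbols $\E_t$ and $\PP_t$ condition on everything before round $t$. The positive constants $c$ and $C$ may change from line to line.

There are $K$ arms and $n\ge3$ rounds. In round $t$, the agent pulls arm $I_t$ and receives an independent draw $Y_t\in[0,1]$ from the distribution of that arm, whose mean is $\mu(I_t)$. The noise is $\xi_t=Y_t-\mu(I_t)$. The model class is an arbitrary compact set $\cF\subseteq[0,1]^K$ with $\mu\in\cF$. Let $\mu_*=\max_i\mu(i)$ and $\Delta_i=\mu_*-\mu(i)$. The \emph{expected $n$-round regret} is $R(n)=\E\sum_{t=1}^n\Delta_{I_t}$.

We use two standard measures of complexity. Let $\cG=\{f-\mu:f\in\cF\}$. Given the pulls before round $t$, define
\[
  \|g\|_t^2=1+\sum_{s<t}g(I_s)^2\,,\qquad
  D_t(i)=\max_{g\in\cG}\frac{|g(i)|}{\|g\|_t}\,.
\]
The \emph{uncertainty} $D_t(i)$ lies in $[0,1]$ and does not increase with $t$. The \emph{eluder dimension} $d$ is the least number $d\ge1$ such that $\sum_{t=1}^nD_t(I_t)^2\le d$ for every sequence of pulls. This is the variant in \cite{voql} of the notion in \cite{rvr13}, centered at $\mu$. The \emph{entropy} is $h=\log(2Nn^2)$, where $N$ is the size of a smallest subset of $\cG$ that covers $\cG$ to within $1/n$ in the maximum norm.

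If arm $i$ has been pulled $j$ times, then $D_t(i)^2\le1/(1+j)$. Also $N\le n^K$. So every class satisfies
\begin{equation}
  d,\,h=O(K\log n)\,.
  \label{eq:trivial}
\end{equation}
In structured classes, both can be far smaller than $K$.

Pseudo-rewards are drawn from a distribution $\nu$ on $\mathbb R$. For $Z\sim\nu$, let
\[
  \alpha_-=\liminf_{u\to\infty}\frac{-\log\PP(|Z|>u)}{\log u}\,,\qquad
  \alpha_+=\limsup_{u\to\infty}\frac{-\log\PP(Z>u)}{\log u}\,,
\]
so that $0\le\alpha_-\le\alpha_+\le\infty$. We say that $\nu$ has \emph{tail exponent} $\alpha$ if $\alpha_-=\alpha_+=\alpha$. For finite $\alpha$, this means that $\PP(Z>u)=u^{-\alpha+o(1)}$ and $\PP(Z<-u)\le u^{-\alpha+o(1)}$. Bounded and Gaussian distributions have tail exponent $\infty$. Student's distribution with $\alpha$ degrees of freedom has tail exponent $\alpha$.

\section{Perturbed-History Exploration}
\label{sec:phe}

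We study Algorithm~\ref{alg:phe}. After pulling each arm once, it solves one least-squares problem per round. It does not use $n$, $d$, or $h$, and ties may be broken arbitrarily. We call the fit \emph{$\zeta$-approximate} if its loss exceeds the minimum by at most $\zeta$. This covers optimization error and any regularizer with values in $[0,\zeta]$. Fits are exact unless stated otherwise.

\begin{algorithm}[t]
\caption{\phe\ with model class $\cF$ and pseudo-reward distribution $\nu$}
\label{alg:phe}
\begin{algorithmic}[1]
\For{$t=1,\dots,n$}
  \If{$t\le K$}
    \State $I_t\gets t$ \Comment{Initialization}
  \Else
    \State Draw fresh i.i.d.\ $Z_{t,1},\dots,Z_{t,t-1}\sim\nu$
    \State $f_t\gets\arg\min_{f\in\cF}\sum_{s<t}(f(I_s)-Y_s-Z_{t,s})^2$ \Comment{Perturbed fit}
    \State $I_t\gets\arg\max_{i\in[K]}f_t(i)$
  \EndIf
  \State Pull arm $I_t$ and observe $Y_t$
\EndFor
\end{algorithmic}
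\end{algorithm}

The design in \cite{phe} attaches $a$ pseudo-observations with $\mathrm{Ber}(1/2)$ rewards to each observation. This moves the mean reward from $f$ to $(f+a/2)/(a+1)$. Fitting the moved model to the enlarged history by least squares is Algorithm~\ref{alg:phe} with the \emph{centered binomial} $Z=\mathrm{Bin}(a,1/2)-a/2$. The additive form with Gaussian $\nu$ appears in \cite{glm}.

We now explain informally where exploration comes from. A pseudo-reward $z$ on an observation of arm $i$ subtracts $2zf(i)$ from the loss of $f$. Suppose that all other noise is worth about $B^2$ in loss. Then $z\approx B^2/\eps$ on the optimal arm forces the fit to be optimistic up to $\eps$. That arm may have only one observation, so at tail exponent two this happens about once in $\eps^{-2}$ rounds.

This alone is too slow. An optimistic fit may recommend a different arm, and about $\eps^{-2}$ pulls are needed to test the recommendation. The total wait would be $\eps^{-4}$ rounds, which gives regret $n^{3/4}$. However, the recommended arm is itself plausibly good, and a large pseudo-reward on its new observation also produces an optimistic fit. Useful observations therefore multiply, and the wait drops to about $\eps^{-2}$ rounds. Lemma~\ref{lem:branching} makes this precise.

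\section{Analysis}
\label{sec:analysis}

The \emph{regret exponent} $\rho(\nu)$ is the infimum of all $r$ for which there is a constant $C=C(\nu,r)$ such that
\[
  R(n)\le K+C(dh)^C\,n^r
\]
for all $K$, $\cF$, reward distributions with $\mu\in\cF$, and $n$. Trivially $\rho(\nu)\le1$. Our main result is the following.

\begin{theorem}
\label{thm:main}
Let $\nu$ be any distribution on $\mathbb R$.
\begin{enumerate}
\item[(a)] We have $\rho(\nu)\ge1/2$, with equality if and only if $\nu$ has mean zero and tail exponent $2$.
\item[(b)] If $\nu$ has mean zero and tail exponent $\alpha\in(1,\infty]$, then
\[
  \rho(\nu)=\rho_\alpha:=
  \begin{cases}
    (4-\alpha)/(2+\alpha)\,, & 1<\alpha\le2\,;\\
    1-1/\alpha\,, & 2\le\alpha\le\infty\,.
  \end{cases}
\]
\item[(c)] If $\alpha_-\le1$, or if $\nu$ has a finite nonzero mean, then $\rho(\nu)=1$.
\end{enumerate}
\end{theorem}

The proof, in Section~\ref{sec:mainproof}, combines two hard instances with the next upper bound.

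\begin{theorem}
\label{thm:upper}
Let $\nu$ have mean zero and tail exponent $\alpha\in(1,\infty)$. For every $r>\rho_\alpha$, there is $C=C(\nu,r)$ such that $R(n)\le K+Cd^2h\,n^r$.
\end{theorem}

At the critical exponent, one explicit distribution loses only logarithmic factors in $n$.

\begin{theorem}
\label{thm:student}
Let $\nu$ be Student's distribution with two degrees of freedom, whose density is $(2+z^2)^{-3/2}$. With $\zeta$-approximate fits and an absolute constant $C$,
\[
  R(n)\le K+C(dh+\zeta)\sqrt{dn}\,\log^{9/2}n\,.
\]
Suppose further that $\cF$ is any compact set of linear models $f(i)=x_i^\top\theta$, with $x_i$ and $\theta$ in the unit ball of $\mathbb R^m$. Then exact fits give $R(n)\le K+Cm^{3/2}\sqrt n\,\log^5n$.
\end{theorem}

The usual pseudo-rewards fail even when their scale is tuned.

\begin{theorem}
\label{thm:gauss}
For every $K\ge1026$, there is a convex class $\cF$ and a Bernoulli bandit with $\mu\in\cF$ for which the following holds. Let the pseudo-rewards in each round be i.i.d.\ centered Gaussian or centered binomial, with a variance that may depend on $\cF$, $n$, and the history. Then $R(n)\ge(n-1)/8$ for all $n\le e^{(K-2)/128}/4$.
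\end{theorem}

\subsection{Discussion}

Theorem~\ref{thm:main} shows that both lighter and heavier tails are costly. The regret exponents of Student's distributions with $1$, $3/2$, $2$, and $3$ degrees of freedom are $1$, $5/7$, $1/2$, and $2/3$. The Gaussian has exponent $1$. Our hard instances have $O(\log n)$ arms, so these values would not change if the definition of $\rho$ allowed any polynomial factor in $K$.

The term $m^{3/2}\sqrt n$ in Theorem~\ref{thm:student} is the rate known for \phe\ in unconstrained linear models \cite{leeoh24}. Here it holds under arbitrary constraints on $\theta$, including nonconvex ones, and the perturbation is not scaled with $m$. We do not claim that our powers of $d$ and $h$ are optimal. Optimism over explicit confidence sets has a better dependence on them \cite{rvr13}.

The additive $K$ is unavoidable for any agent that accesses $\cF$ only by fitting data on arms that it has pulled. Let $f_0=(1/2,0,\dots,0)$, let $\mu$ equal $f_0$ except that $\mu(j)=1$ for one $j\ge2$, and let $\cF=\{f_0,\mu\}$. Then $d,h=O(\log n)$. Let the rewards be deterministic and let ties favor $f_0$. Until arm $j$ is pulled, nothing that the agent sees depends on $j$. For a uniformly random $j$, the first $T=\min\{n,\lfloor(K-1)/2\rfloor\}$ pulls miss it with probability at least $1/2$. So $R(n)\ge T/4$ for some $j$.

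\subsection{Regret Decomposition}

In the rest of Section~\ref{sec:analysis}, $n>K$, the distribution $\nu$ has mean zero, and fits are $\zeta$-approximate. For $z\in\mathbb R^{t-1}$, define the seminorm
\[
  W_t(z)=\max_{g\in\cG}\frac{|\sum_{s<t}z_s\,g(I_s)|}{\|g\|_t}\,.
\]
Write $\xi=(\xi_s)_{s<t}$ and $Z_t=(Z_{t,s})_{s<t}$. The event $E_t=\{W_t(\xi)\le6\sqrt h\}$ is determined before round $t$. By Lemma~\ref{lem:noise} in Appendix~\ref{sec:technical}, it fails with probability at most $1/n$.

Fix $q\in[1,2]$ with $\sigma_q=(\E|Z|^q)^{1/q}<\infty$. Let $B$ be any number such that, for all $K<t\le n$,
\begin{equation}
  B^2\ge1+\zeta\qquad\text{and}\qquad
  \E_t\big[W_t(\xi+\tilde Z)^q\big]\le B^q\ \text{ on }E_t\,,
  \label{eq:B}
\end{equation}
whenever $\tilde Z$ is $Z_t$ with at most one entry replaced by zero. By Lemma~\ref{lem:pseudo} in Appendix~\ref{sec:technical}, one valid choice is
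\begin{equation}
  B=\sqrt\zeta+6\sqrt h+8\sigma_q\sqrt{dh}\;n^{1/q-1/2}\,.
  \label{eq:Bvalue}
\end{equation}

We measure progress by
\[
  \gamma_t=\min_{i\in[K]}\{\Delta_i+BD_t(i)\}\,,\qquad
  H(\eps)=\E\sum_{t=K+1}^n\I{E_t,\ \gamma_t>\eps}\,.
\]
The quantity $\gamma_t$ does not increase with $t$. It is small once some arm is both nearly optimal and well estimated.

\begin{lemma}
\label{lem:decomposition}
$\displaystyle R(n)\le K+1+3\int_0^1H(\eps)\,\mathrm d\eps+d^{\frac q{2+q}}\big(n(3B)^q\big)^{\frac2{2+q}}$.
\end{lemma}

\begin{proof}
Let $t>K$ and $g_t=f_t-\mu$. Expanding the squared loss shows that, for all $g\in\cG$,
\begin{equation}
  2\sum_{s<t}(\xi_s+Z_{t,s})g_t(I_s)-\|g_t\|_t^2
  \ge2\sum_{s<t}(\xi_s+Z_{t,s})g(I_s)-\|g\|_t^2-\zeta\,.
  \label{eq:fit}
\end{equation}
Take $g=0$ and write $W=W_t(\xi+Z_t)$. Then $\|g_t\|_t^2\le2W\|g_t\|_t+B^2$, so $\|g_t\|_t\le2W+B$. Hence $\E_t\|g_t\|_t^q\le(3B)^q$ on $E_t$.

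Initialization costs at most $K$. The rounds where $E_t$ fails cost at most $1$ in expectation. In the other rounds, we split
\[
  \Delta_{I_t}=(\mu_*-f_t(I_t))+g_t(I_t)\,.
\]
For every arm $i$, we have $f_t(I_t)\ge f_t(i)\ge\mu(i)-D_t(i)\|g_t\|_t$. Take the arm that attains $\gamma_t$. On $E_t$, the first term then has conditional mean at most $3\min\{\gamma_t,1\}$. Summing over rounds gives $3\int_0^1H(\eps)\,\mathrm d\eps$.

Since $2q/(2+q)\le1$, the second term satisfies
\[
  g_t(I_t)\le\min\{1,\,D_t(I_t)\|g_t\|_t\}
  \le\big(D_t(I_t)^2\big)^{\frac q{2+q}}\big(\|g_t\|_t^q\big)^{\frac2{2+q}}\,.
\]
Apply H\"older's inequality jointly to the expectation and the sum over $t$. The claim follows from $\sum_tD_t(I_t)^2\le d$ and $\E\sum_t\I{E_t}\|g_t\|_t^q\le n(3B)^q$.
\end{proof}

\subsection{Upper Bound on $H(\eps)$ in Lemma~\ref{lem:decomposition}}

The next lemma is the main step. It only requires $\nu$ to put some mass on each of $L$ increasing intervals.

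\begin{lemma}
\label{lem:branching}
Let $\eps\in(0,1]$, $\eta\in(0,1/2]$, and $p>0$. Let $L$ and $A$ be positive integers and $\lambda_0<\dots<\lambda_L$. Put $J_k=[e^{2\eta}\lambda_{k-1},\,e^{-2\eta}\lambda_k]$, and assume that
\[
  \lambda_0\ge\frac{68LB^2}{\eta\eps}\,,\qquad
  A^L\ge\frac{4\lambda_L}\eps\,,\qquad
  \nu(J_k)\ge p\ \text{ for all }k\in[L]\,.
\]
Then
\[
  H(\eps)\le\frac{4dL}\eta\left(\frac Ap+\frac{20\lambda_L}\eps\right).
\]
\end{lemma}

\begin{proof}
We divide rounds $K+1,\dots,n$ into consecutive \emph{phases}. The phase that starts in round $\tau$ consists of all $t\ge\tau$ with $\sum_{s=\tau}^{t-1}D_s(I_s)^2\le\eta$. Each phase except the last contributes more than $\eta$ to a sum that is at most $d$. So there are at most $2d/\eta$ phases. Since $\|g\|_{s+1}^2\le(1+D_s(I_s)^2)\|g\|_s^2$, every round $t$ of the phase satisfies
\begin{equation}
  \|g\|_\tau^2\le\|g\|_t^2\le e^\eta\|g\|_\tau^2\qquad\text{for all }g\in\cG\,.
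  \label{eq:frozen}
\end{equation}

Only phases with $\gamma_\tau>\eps$ contribute to $H(\eps)$. Fix such a phase. For $k=0,\dots,L$, define an index and a set of plausible arms,
\[
  v_k(i)=\max_{g\in\cG}\left\{\mu(i)+g(i)-\frac{\|g\|_\tau^2}{2\lambda_k}\right\},\qquad
  U_k=\left\{i:v_k(i)\ge\mu_*-\frac\eps4-\frac{k\eps}{4L}\right\}.
\]
These are determined before round $\tau$. Taking $g=0$ shows that $U_0$ contains every optimal arm.

\emph{Step 1: A large pseudo-reward in $U_{k-1}$ causes a pull in $U_k$.}
Let $t$ be in the phase, and let $s<t$ be a round with $i=I_s\in U_{k-1}$. Let $Z_t^{(s)}$ be $Z_t$ with entry $s$ replaced by zero. We claim that
\begin{equation}
  Z_{t,s}\in J_k\ \text{ and }\ W_t(\xi+Z_t^{(s)})\le4B
  \quad\Longrightarrow\quad I_t\in U_k\,.
  \label{eq:jump}
\end{equation}
Write $z=Z_{t,s}$. For any $g\in\cG$, the noise sum $2\sum_{\ell<t}(\xi_\ell+Z_{t,\ell})g(I_\ell)$ differs from $2zg(i)$ by at most $8B\|g\|_t\le\eta\|g\|_t^2+16B^2/\eta$. Use this on both sides of \eqref{eq:fit}, divide by $2z$, and add $\mu(i)$. Since $\zeta\le B^2$, we get
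\[
  f_t(i)-\frac{(1-\eta)\|g_t\|_t^2}{2z}
  \ge\mu(i)+g(i)-\frac{(1+\eta)\|g\|_t^2}{2z}-\frac{17B^2}{\eta z}\,.
\]
Because $z\in J_k$ and $1-\eta\ge e^{-2\eta}$,
\[
  \frac{1-\eta}z\ge\frac1{\lambda_k}\,,\qquad
  \frac{(1+\eta)e^\eta}z\le\frac1{\lambda_{k-1}}\,,\qquad
  \frac{17B^2}{\eta z}\le\frac\eps{4L}\,.
\]
Now apply \eqref{eq:frozen} and $f_t(I_t)\ge f_t(i)$, and maximize over $g$. This yields
\[
  v_k(I_t)\ge f_t(I_t)-\frac{\|g_t\|_\tau^2}{2\lambda_k}\ge v_{k-1}(i)-\frac\eps{4L}\,,
\]
which proves \eqref{eq:jump}.

\emph{Step 2: More observations in $U_{k-1}$ make this more likely.}
Let $M=\lceil4\lambda_L/\eps\rceil$ and $M_k=\min\{A^k,M\}$, so that $M_0=1$ and $M_L=M$. Suppose that $E_t$ holds and that at least $M_{k-1}$ rounds before $t$ pulled an arm in $U_{k-1}$. Let $p_k=\nu(J_k)$, and select $j=\min\{M_{k-1},\lceil1/(4p_k)\rceil\}$ of these rounds.

For each selected $s$, consider the event that the premise of \eqref{eq:jump} holds and that no other selected round has its pseudo-reward in $J_k$. These $j$ events are disjoint. Apart from $Z_{t,s}\in J_k$, the conditions do not involve $Z_{t,s}$. By Markov's inequality with \eqref{eq:B} and a union bound, they fail with probability at most $1/4+(j-1)p_k\le1/2$. Therefore,
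\begin{equation}
  \PP_t(I_t\in U_k)\ge\frac{jp_k}2\ge\pi_k:=\frac12\min\left\{M_{k-1}p,\ \frac14\right\}.
  \label{eq:rate}
\end{equation}

\emph{Step 3: Few pulls in $U_L$ fit in one phase.}
Let $i\in U_L$ and $D=D_\tau(i)$. Since $g(i)\le D\|g\|_\tau$, we have $v_L(i)\le\mu(i)+\lambda_LD^2/2$. So $\Delta_i\le\eps/2+\lambda_LD^2/2$, and
\[
  \eps<\gamma_\tau\le\eps/2+\lambda_LD^2/2+BD\,.
\]
If $D^2\le\eps/(2\lambda_L)$, each of the last two terms is at most $\eps/4$, a contradiction. Hence \eqref{eq:frozen} gives $D_s(i)^2\ge e^{-\eta}D^2>\eps/(4\lambda_L)$ for every round $s$ of the phase. By the definition of a phase, for each of its rounds $t$, fewer than $M$ of the rounds $\tau,\dots,t-1$ pulled an arm in $U_L$.

\emph{Step 4: Counting.}
For a round $t$ of the phase, let $k(t)$ be the least $k\in[L]$ such that fewer than $M_k$ of the rounds $\tau,\dots,t-1$ pulled an arm in $U_k$. It exists by Step 3. The history contains at least $M_{k(t)-1}$ pulls in $U_{k(t)-1}$. For $k(t)>1$, this follows from minimality. For $k(t)=1$, it follows from the initial pull of an optimal arm. So \eqref{eq:rate} applies on $E_t$, and
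\[
  H(\eps)\le\E\sum_{t>K:\ \gamma_t>\eps}\frac{\I{I_t\in U_{k(t)}}}{\pi_{k(t)}}\,.
\]
In one phase, at most $M_k$ rounds have both $k(t)=k$ and $I_t\in U_k$. Thus the phase contributes at most
\[
  \sum_{k=1}^L\frac{M_k}{\pi_k}\le L\left(\frac{2A}p+8M\right).
\]
Multiply by the number of phases and use $M\le5\lambda_L/\eps$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:student}}

In both proofs, we apply Lemma~\ref{lem:branching} only when $\eps\ge1/n$ and $B\le n$. Since $H\le n$, smaller $\eps$ add at most $1$ to $\int_0^1H$. For $B>n$, the bounds \eqref{eq:intalpha} and \eqref{eq:intstudent} below are trivial. We also use that, for $a>1$,
\begin{equation}
  \int_0^\infty\min\{n,\,X\eps^{-a}\}\,\mathrm d\eps=\frac a{a-1}\,X^{1/a}n^{1-1/a}\,.
  \label{eq:integral}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\delta\in(0,1)$. Constants may depend on $\nu$, $q$, and $\delta$. Let $\eta=1/2$ and $L=\lceil1/\delta\rceil$, and define $\kappa>0$ by $(1+\kappa)^L=1+\delta$. As $\lambda\to\infty$,
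\[
  \nu\big([e\lambda,\,\lambda^{1+\kappa}/e]\big)
  \ge\PP(Z>e\lambda)-\PP(Z>\lambda^{1+\kappa}/e)=\lambda^{-\alpha+o(1)}\,.
\]
So there is $z_0$ such that this mass is at least $\lambda^{-\alpha(1+\kappa)}$ for all $\lambda\ge z_0$. Set
\[
  \lambda_0=\max\{z_0,\,136LB^2/\eps\}\,,\quad
  \lambda_k=\lambda_{k-1}^{1+\kappa}\,,\quad
  p=\lambda_L^{-\alpha}\,,\quad
  A=\lceil\lambda_0^{3/L}\rceil\,.
\]
Then $\lambda_L=\lambda_0^{1+\delta}$ and $A^L\ge\lambda_0^3\ge4\lambda_L/\eps$, so Lemma~\ref{lem:branching} applies. Since $A\le2\lambda_0^{3\delta}$ and $\lambda_0\le CB^2/\eps\le Cn^3$, it gives
\[
  H(\eps)\le Cd\,n^{3(\alpha+3)\delta}\big((B^2/\eps)^\alpha+B^2/\eps^2\big)\,.
\]
By \eqref{eq:integral},
\begin{equation}
  \int_0^1H(\eps)\,\mathrm d\eps\le Cd\,n^{3(\alpha+3)\delta}\big(B^2n^{1-1/\alpha}+B\sqrt n\big)\,.
  \label{eq:intalpha}
\end{equation}
From \eqref{eq:Bvalue}, $B\le C\sqrt{dh}\,n^{1/q-1/2}$. Lemma~\ref{lem:decomposition} now yields
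\[
  R(n)\le K+Cd^2h\,n^{3(\alpha+3)\delta}
  \Big(n^{\frac2q-\frac1\alpha}+n^{\frac1q}+n^{\frac{4-q}{2+q}}\Big)\,.
\]
If $\alpha>2$, take $q=2$. The largest exponent in the parentheses is then $1-1/\alpha$. If $\alpha\le2$, every $q\in[1,\alpha)$ has $\sigma_q<\infty$. As $q\uparrow\alpha$, the three exponents tend to $1/\alpha$, $1/\alpha$, and $(4-\alpha)/(2+\alpha)$. The last is the largest, because $(\alpha-1)(2-\alpha)\ge0$. It remains to take $\delta$ small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:student}]
Let $L=\lceil\log n\rceil$, $\eta=1/L$, $\lambda_0=68L^2B^2/\eps$, and $\lambda_k=e^{5k/L}\lambda_0$. Each $J_k$ has length at least $\lambda_0/L$ and lies in $[\lambda_0,e^5\lambda_0]$, where the density is at least $c\lambda_0^{-3}$. So we may take $p=c/(L\lambda_0^2)$. Since $4\lambda_L/\eps\le CL^2n^4$, we may take $A$ to be an absolute constant. Lemma~\ref{lem:branching} gives $H(\eps)\le CdL^7B^4/\eps^2$. By \eqref{eq:integral},
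\begin{equation}
  \int_0^1H(\eps)\,\mathrm d\eps\le CB^2\sqrt{dn}\,\log^{7/2}n\,.
  \label{eq:intstudent}
\end{equation}

Take $q=2-1/\log n$. Since $\PP(|Z|>u)\le u^{-2}$, we have $\sigma_q^q\le2/(2-q)=2\log n$, and hence $\sigma_q^2\le C\log n$. Also $n^{1/q-1/2}\le C$ and $n^{2/(2+q)}\le C\sqrt n$. So the last term in Lemma~\ref{lem:decomposition} is at most $CB\sqrt{dn}$, and
\[
  R(n)\le K+CB^2\sqrt{dn}\,\log^{7/2}n\,.
\]
In general, \eqref{eq:Bvalue} gives $B^2\le C(\zeta+dh\log n)$. In the linear case, Lemma~\ref{lem:linear} in Appendix~\ref{sec:technical} gives $d\le Cm\log n$ and shows that \eqref{eq:B} holds with $B^2\le Cm\log n$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

Both of our hard classes are convex, and neither argument depends on how ties are broken.

\subsection{Light Upper Tails}
\label{sec:light}

In the first class, a model can fit the noise on irrelevant arms only by being pessimistic about the optimal arm. Fix $\eps\in(0,1/4]$ and $m\ge256$, and let $K=m+2$. Let $\cF$ consist of all $f$ such that, for some $\theta\in[0,1]$,
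\[
  f(1)=\tfrac34+\eps(1-2\theta)\,,\qquad f(2)=\tfrac34\,,\qquad
  |f(j)-\tfrac14|\le\theta/4\ \text{ for all }j\ge3\,.
\]
The true model has $\theta=0$, and the rewards are Bernoulli. Arm $1$ is optimal and all other gaps are at least $\eps$. Arms $j\ge3$ are never pulled after initialization, since $f(j)<f(2)$ for all $f\in\cF$.

Consider a round $t>K$ before which arm $1$ was pulled only once, and let $w_j=\xi_j+Z_{t,j}$ for $j\in[K]$. The observations of arm $2$ do not affect the fit. After minimizing over $f(3),\dots,f(K)$, the loss is a constant plus
\[
  \phi(\theta)=(2\eps\theta+w_1)^2+\sum_{j\ge3}(|w_j|-\theta/4)_+^2\,.
\]
This function is convex and differentiable. Arm $1$ can be pulled only if the minimizer is at most $1/2$, which requires $\phi'(1/2)\ge0$. Since $\eps+\xi_1\le1/4$, this implies the event
\[
  G_t=\Big\{8\eps\big(Z_{t,1}+\tfrac14\big)\ge\sum_{j\ge3}\big(|w_j|-\tfrac18\big)_+\Big\}\,.
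\]
If no $G_t$ occurs, arm $1$ is pulled only once. Therefore,
\begin{equation}
  \PP(G_t)\le\frac1{2n}\ \text{ for all }K<t\le n
  \quad\Longrightarrow\quad R(n)\ge\frac{\eps(n-1)}2\,.
  \label{eq:stuck}
\end{equation}

Suppose that, for some $\sigma\ge0$, the $m$ events $\{|w_j|\ge1/4+\sigma\}$, $j\ge3$, are independent and each has probability at least $1/16$. By Chernoff's bound, at least $m/32$ of them occur, except with probability $e^{-m/128}$. In that case, $G_t$ requires $Z_{t,1}\ge m(1+8\sigma)/(2048\eps)-1/4$. Since $m/(4096\eps)\ge1/4$, we obtain
\begin{equation}
  \PP(G_t)\le e^{-m/128}+\PP\left(Z_{t,1}\ge\frac{m(1+8\sigma)}{4096\,\eps}\right).
  \label{eq:escape}
\end{equation}

\begin{lemma}
\label{lem:light}
If $1<a<\alpha_+$, then $\rho(\nu)\ge1-1/a$.
\end{lemma}

\begin{proof}
Given $Z_{t,j}$, the two possible values of $w_j$ differ by $1$, and each has probability at least $1/4$. So \eqref{eq:escape} holds with $\sigma=0$. There are arbitrarily large $u$ with $\PP(Z>u)\le u^{-a}$. Take $n=\lfloor u^a/4\rfloor$, $\eps=1/u$, and $m=\lceil128\log(4n)\rceil$. For large $u$, we have $m>4096$, so both terms in \eqref{eq:escape} are at most $1/(4n)$. By \eqref{eq:stuck}, $R(n)\ge cn^{1-1/a}$. Finally, $K$, $d$, and $h$ are $O(\log^2n)$ by \eqref{eq:trivial}.
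\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Take $\eps=1/4$ and $m=K-2\ge1024$. Condition on the history before round $t$, and let $v^2$ be the variance of the pseudo-rewards in that round. Both families are symmetric and satisfy $\E Z^4\le3v^4$. The Paley--Zygmund inequality gives $\PP(|Z|\ge v/2)\ge3/16$. Since $|\xi_j|\ge1/4$, symmetry yields $\PP_t(|w_j|\ge1/4+v/2)\ge3/32$. So \eqref{eq:escape} holds conditionally, with $\sigma=v/2$.

The threshold in \eqref{eq:escape} exceeds $mv/256$. If $v=0$, it is never reached. If $v>0$, both families satisfy $\PP(Z\ge x)\le e^{-x^2/(2v^2)}$ for $x\ge0$, so it is reached with probability at most $\exp[-m^2/2^{17}]\le e^{-m/128}$. Hence $\PP(G_t)\le2e^{-m/128}\le1/(2n)$, and \eqref{eq:stuck} applies.
\end{proof}

\subsection{Heavy Tails and Nonzero Means}
\label{sec:heavy}

In the second class, the model magnifies a small error on the optimal arm into a large error on the other arms. Fix $b\in(0,1/4]$ and an even $n\ge6$. There are three arms, and
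\[
  \cF=\big\{\big(\tfrac58+b\theta,\ \tfrac12+\theta,\ \tfrac12-\theta\big):|\theta|\le\tfrac12\big\}\,.
\]
The true model has $\theta=0$, and the rewards are deterministic. Arms $2$ and $3$ have gap $1/8$.

Let $x=(b,1,-1)$ and $S_t=\sum_{s<t}x(I_s)Z_{t,s}$. The fitted $\theta$ is the projection of $S_t/\sum_{s<t}x(I_s)^2$ onto $[-1/2,1/2]$. A suboptimal arm is pulled whenever $|\theta|\ge1/4$.

Let $M=b^2n$. Call a round $t>n/2$ \emph{quiet} if at most $M$ earlier pulls were suboptimal. Before a quiet round, arm $1$ has at least $7n/16$ pulls and $\sum_{s<t}x(I_s)^2\le2M$. So $|S_t|\ge M$ forces a suboptimal pull. We claim that
\begin{equation}
  \PP_t(|S_t|\ge M)\ge\pi\ \text{ in all quiet rounds}
  \quad\Longrightarrow\quad R(n)\ge\frac{\min\{M,\,n\pi\}}{32}\,.
  \label{eq:lever}
\end{equation}
Indeed, if the total number of suboptimal pulls exceeds $M$ with probability at least $1/2$, then $R(n)\ge M/16$. Otherwise, each of the last $n/2$ rounds is quiet with probability at least $1/2$, and $R(n)\ge n\pi/32$.

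\begin{lemma}
\label{lem:heavy}
If $\max\{\alpha_-,1\}<a<4$, then $\rho(\nu)\ge(4-a)/(2+a)$. If $\nu$ has a finite nonzero mean, then $\rho(\nu)=1$.
\end{lemma}

\begin{proof}
In this class, $d,h=O(\log n)$ by \eqref{eq:trivial}. For the first claim, there are arbitrarily large $u$ with $\PP(|Z|>u)\ge u^{-a}$. Take $n=2\lceil u^{(2+a)/3}\rceil$ and $b=u/(3n)$, so that $M=u^2/(9n)$. For large $u$, we have $b\le1/4$ and $\PP(|Z|\le u/3)\ge1/2$. An independent copy $Z'$ of $Z$ then satisfies
\[
  \PP(b|Z-Z'|\ge2M)=\PP(|Z-Z'|\ge2u/3)\ge u^{-a}/2\,.
\]
In a quiet round, let $S_t'$ be a conditionally independent copy of $S_t$. The difference $S_t-S_t'$ is a sum of independent symmetric terms. Given their magnitudes, the term of largest magnitude agrees in sign with the sum of the others with probability at least $1/2$. At least $7n/16$ terms come from arm $1$. Hence
\[
  \PP_t(|S_t|\ge M)\ge\tfrac12\,\PP_t(|S_t-S_t'|\ge2M)
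  \ge\tfrac14\Big(1-(1-u^{-a}/2)^{7n/16}\Big)\ge c\min\{1,\,nu^{-a}\}\,.
\]
By \eqref{eq:lever} and $M\le n$,
\[
  R(n)\ge c\min\{u^2/n,\ n^2u^{-a}\}\ge cn^{(4-a)/(2+a)}\,.
\]

For the second claim, let $\bar z=\E Z\ne0$ and $b=\min\{1/4,|\bar z|/16\}$. In a quiet round,
\[
  |\E_tS_t|\ge|\bar z|\,(7bn/16-M)\ge3|\bar z|bn/16\ge3M\,.
\]
Grouping the terms of $S_t$ by arm gives $\E_t|S_t-\E_tS_t|\le3\max_{j\le n}\E|\sum_{s=1}^j(Z_s-\bar z)|$, where $Z_1,Z_2,\dots$ are i.i.d.\ from $\nu$. This is $o(n)$ by the law of large numbers in $L^1$. So \eqref{eq:lever} holds with $\pi=1/2$ for large $n$, and the regret is linear.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:mainproof}

Claim (c) follows from Lemma~\ref{lem:heavy}, with $a\downarrow1$ when $\alpha_-\le1$.

In claim (b), the upper bound is Theorem~\ref{thm:upper} for finite $\alpha$ and is trivial for $\alpha=\infty$. The lower bound follows from Lemma~\ref{lem:heavy} with $a\downarrow\alpha$ when $\alpha\le2$, and from Lemma~\ref{lem:light} with $a\uparrow\alpha$ when $\alpha\ge2$.

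For claim (a), the two lemmas give $\rho(\nu)>1/2$ whenever $\alpha_-<2$ or $\alpha_+>2$. Since $\alpha_-\le\alpha_+$, the only remaining case is tail exponent $2$, where the mean is finite. If the mean is nonzero, then $\rho(\nu)=1$ by (c). If it is zero, then $\rho(\nu)=1/2$ by (b). \qed

\section{Related Work}

Three lines of work are close to ours.

The first is exploration by perturbing data. Kveton et al.\ \cite{phe,linphe,glm} introduced \phe\ and analyzed it in unstructured, linear, and generalized linear bandits. Janz et al.\ \cite{evill} completed the generalized linear case and interpreted additive pseudo-rewards as linear perturbations of the loss, a view that we use. They also gave a likelihood for which reward perturbation is inconsistent. The failure in Theorem~\ref{thm:gauss} is different, because there the perturbed loss is unbiased up to a constant. The closest result to our upper bounds is that of Ishfaq et al.\ \cite{ishfaq21}, for reinforcement learning with classes of bounded eluder dimension. They assume that sufficiently large Gaussian noise raises the fit by a full confidence width with constant probability. Theorem~\ref{thm:gauss} shows that Algorithm~\ref{alg:phe} with Gaussian noise needs some such assumption, and Theorem~\ref{thm:student} removes it by changing the noise. Slivkins et al.\ \cite{slivkins25} characterized when the unperturbed greedy algorithm succeeds in a structured bandit.

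The second is reward-biased estimation \cite{kumar82}, which also underlies feel-good Thompson sampling \cite{zhang22}. Our index $v_k$ is a reward-biased objective, although it appears only in the proof. Foster et al.\ \cite{regcb} computed confidence bounds by adding one heavily weighted example to a regression problem. A large pseudo-reward plays a similar role, but it lands on a random observation. Lemma~\ref{lem:branching} shows that this suffices. Our phases follow the rare-switching argument of \cite{ay11}. The quantity $\gamma_t$ is modeled on the comparison with a well-estimated unsaturated arm in \cite{ag13}. The role of envelopes, such as $D_t$, in least squares with heavy-tailed noise was studied by Han and Wellner \cite{hw19}.

The third is follow the perturbed leader in unstructured bandits. Kim and Tewari \cite{kim19} studied the effect of the perturbation's tail and conjectured that Fr\'echet perturbations of shape two are optimal against an adversary. Honda et al.\ \cite{honda23} proved this. Their algorithm perturbs an importance-weighted loss once per arm and does not generalize across arms. The exponent two arises in our problem through a different mechanism.

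\section{Conclusions}

We characterize the i.i.d.\ pseudo-rewards with which a greedy least-squares agent explores well in every model class. They are the distributions with mean zero and tail exponent two, and we find the exact polynomial price of every other tail exponent. The proposal of \cite{phe} thus extends to arbitrary reward models, provided that its bounded pseudo-rewards are replaced by heavy-tailed ones.

Several questions remain open. We have not determined the best dependence on $d$ and $h$. When $1<\alpha_-<\alpha_+$, we prove that $\rho(\nu)>1/2$ but do not compute its value in general. Finally, our branching argument assumes a fixed set of arms and a correctly specified class, so it does not cover changing contexts or misspecification.

\appendix

\section{Technical Lemmas}
\label{sec:technical}

Let $\mathcal C\subseteq\cG$ be the cover of size $N$ from Section~\ref{sec:setting}. If $g'\in\mathcal C$ is within $1/n$ of $g\in\cG$, then $\|g'\|_t\le\|g\|_t+1\le2\|g\|_t$. Hence, for all $t\le n$ and $z\in\mathbb R^{t-1}$,
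\begin{equation}
  W_t(z)\le2\max_{g\in\mathcal C}\frac{|\sum_{s<t}z_sg(I_s)|}{\|g\|_t}+\frac1n\sum_{s<t}|z_s|\,.
  \label{eq:cover}
\end{equation}

\begin{lemma}
\label{lem:noise}
With probability at least $1-1/n$, we have $W_t(\xi)\le6\sqrt h$ for all $t\le n$.
\end{lemma}

\begin{proof}
Fix $g\in\mathcal C$, $j\in[n]$, and $\lambda=\pm\sqrt h/j$. By Hoeffding's lemma,
\[
  \exp\Big[\lambda\sum_{s<t}\xi_sg(I_s)-\frac{\lambda^2}8\sum_{s<t}g(I_s)^2\Big]
\]
is a nonnegative supermartingale that starts at $1$. By Ville's inequality, it ever exceeds $e^h$ with probability at most $e^{-h}$. A union bound over the $2Nn$ choices shows that, with probability at least $1-1/n$,
\[
  \Big|\sum_{s<t}\xi_sg(I_s)\Big|\le\sqrt h\left(\frac{\|g\|_t^2}{8j}+j\right)
\]
for all $g\in\mathcal C$, $j\in[n]$, and $t\le n$. Take $j=\lceil\|g\|_t\rceil\le2\|g\|_t$. Then \eqref{eq:cover} gives $W_t(\xi)\le\frac{17}4\sqrt h+1\le6\sqrt h$.
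\end{proof}

\begin{lemma}
\label{lem:pseudo}
Fix the history before round $t\le n$ and $q\in[1,2]$. Let $X=(X_s)_{s<t}$ have independent mean-zero entries with $\E|X_s|^q\le\sigma_q^q$. Then
\[
  \big(\E\,W_t(X)^q\big)^{1/q}\le8\sigma_q\sqrt{dh}\;n^{1/q-1/2}\,.
\]
\end{lemma}

\begin{proof}
Let $X'$ be an independent copy of $X$ and $\bar X=X-X'$. Since $W_t$ is a seminorm, Jensen's inequality gives $\E W_t(X)^q\le\E W_t(\bar X)^q$. The entries of $\bar X$ are symmetric, and $\E|\bar X_s|^q\le(2\sigma_q)^q$.

Let $Q$ be the maximum in \eqref{eq:cover} at $z=\bar X$, and let $V=\sum_{s<t}\bar X_s^2D_s(I_s)^2$. Note that $|g(I_s)|/\|g\|_t\le D_t(I_s)\le D_s(I_s)$. Condition on the magnitudes $|\bar X_s|$. By Hoeffding's inequality for the random signs, $Q^2>y$ has probability at most $\min\{1,2Ne^{-y/(2V)}\}$. Integrating over $y$, the conditional mean of $Q^2$ is at most $2V(1+\log(2N))\le2Vh$.

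The map $y\mapsto y^{q/2}$ is concave and subadditive. Therefore,
\[
  \E\,Q^q\le(2h)^{q/2}\,\E\,V^{q/2}
  \le(2h)^{q/2}(2\sigma_q)^q\sum_{s<t}D_s(I_s)^q
  \le(2h)^{q/2}(2\sigma_q)^q\,d^{q/2}n^{1-q/2}\,,
\]
where the last step is H\"older's inequality. By \eqref{eq:cover} and Minkowski's inequality,
\[
  \big(\E\,W_t(\bar X)^q\big)^{1/q}\le4\sqrt2\,\sigma_q\sqrt{dh}\;n^{1/q-1/2}+2\sigma_q\,.
\]
The claim follows from $dh\ge1$ and $4\sqrt2+2\le8$.
\end{proof}

\begin{lemma}
\label{lem:linear}
For the linear classes in Theorem~\ref{thm:student}, $d,h\le Cm\log n$. Moreover, the bound in Lemma~\ref{lem:pseudo} can be replaced by $2\sigma_q\sqrt m\,n^{1/q-1/2}$.
\end{lemma}

\begin{proof}
A maximal $1/n$-separated set of parameters has at most $(1+2n)^m$ points, which bounds $h$.

Each $g\in\cG$ has the form $g(i)=x_i^\top\psi$ with $\|\psi\|_2\le2$. Let $\Sigma_t=I/4+\sum_{s<t}x_{I_s}x_{I_s}^\top$. Then $\|g\|_t^2\ge\psi^\top\Sigma_t\psi$, so $D_t(i)^2\le\min\{1,x_i^\top\Sigma_t^{-1}x_i\}$. Since $\min\{1,y\}\le2\log(1+y)$ and $\det\Sigma_{t+1}=(1+x_{I_t}^\top\Sigma_t^{-1}x_{I_t})\det\Sigma_t$, we get
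\[
  \sum_{t=1}^nD_t(I_t)^2\le2\log\frac{\det\Sigma_{n+1}}{\det\Sigma_1}\le2m\log(1+4n)\,.
\]
This is the elliptical potential argument of \cite{ay11}.

Finally, the vectors $(g(I_s))_{s<t}$ span a space of dimension at most $m$. Let $\Pi$ be the orthogonal projection onto it, so that $W_t(z)\le\|\Pi z\|_2$. Define $\bar X$ as in the proof of Lemma~\ref{lem:pseudo}. Given the magnitudes of its entries, $\|\Pi\bar X\|_2^2$ has mean $\sum_s\bar X_s^2\Pi_{ss}$. Since $\sum_s\Pi_{ss}\le m$, the same concavity and H\"older steps give $\E W_t(X)^q\le(2\sigma_q)^qm^{q/2}n^{1-q/2}$.
\end{proof}

\end{document}
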